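# Online Interior-Point Methods for Fully Time-Varying Problems: Second-Order Bounds with One Newton Step per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online conic optimization with time-varying linear equality constraints. The interior-point method of Lupien, Shames, and Lesage-Landry has dynamic regret and constraint violation bounded by first-order path lengths. It requires small increments and a uniform conditioning hypothesis that can rule out any change of active set. We propose a projection-free method that takes one Newton step per round and needs neither hypothesis. On a compact domain with bounded multipliers, its absolute regret and its violation are $O(1+W_b)$, where $W_b$ is the sum of the norms of the *second* differences of the right-hand side. This quantity is at most twice the path length and can be polynomially smaller. The cost vector and the constraint matrix may also vary. We prove that the order $W_b$ is optimal among algorithms that evaluate the barrier a bounded number of times per round, even if they know all future data.

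## I. Introduction

In constrained online convex optimization (OCO), each decision is implemented before the current problem is revealed. Performance is measured by the dynamic regret, which compares each decision with the optimum of its round, and by the cumulative constraint violation. A motivating case is the conic relaxation of optimal power flow. There, the loads form a moving right-hand side $b_t$, and a projection costs about as much as a full solve.

For this setting, Lupien, Shames, and Lesage-Landry [1] introduced `OIPM-TEC`, which takes two Newton steps per round. Their main theorem bounds the regret by $O(1+V_T)$ and the violation by $V_b$, where $V_T$ and $V_b$ are the path lengths of the optima and of $b_t$. It assumes that the inverse Karush–Kuhn–Tucker (KKT) matrix is uniformly bounded and that the increments of $b_t$ are small relative to this bound. These hypotheses already fail in a two-generator dispatch when the cheaper generator reaches its limit (Section II). The bounds also charge for all motion of the data, however predictable it is.

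We address both limitations. Our method keeps approximate central points at many accuracies and refreshes the coarser ones less often. After a disturbance, it resumes from a stored point whose accuracy matches the size of the disturbance.

*Related work.* The closest result after [1] that we know of is Harish's warm-start analysis for second-order cone programs [2]. It uses $O(\log\log(1/\varepsilon))$ Newton steps per round, provided that the increments stay below a threshold that may shrink with the accuracy $\varepsilon$. The data are seen before deciding, and a regret analysis is left open. The saddle-point method of [3] has dynamic regret guarantees but uses projections. Prediction-correction methods [4], [5] reach second- or higher-order tracking errors under strong convexity or regularity of the solution trajectory. Second-order variation of the comparators appears in OCO without time-varying constraints in [6]. Piecewise-linear approximate solution paths with $O(\varepsilon^{-1/2})$ pieces are known for the Lasso [7].

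Several of our tools are borrowed. Barrier path-following for monotone operators goes back to [8, Ch. 7]; see also [9]. Backing up to a stored iterate is the warm-start strategy of [10]. Square-root iteration counts akin to Lemma 3 appear in [11]. The coarse-to-fine recursion follows the principle of full multigrid [12], on dyadic intervals like those of [13]. Our variation measure is a form of the trend-filtering objective [14]. The lower bound adapts the bisection argument of [15].

Our contributions are as follows.

- With one Newton step per round and arbitrary increments, we bound regret and violation by $O(1+\min\{\sqrt\nu\,V_b,\ \nu W_b\})$, where $\nu$ is the barrier parameter. No logarithm of the horizon appears. The result extends to fully time-varying problems, a direction left open in [1] (Theorem 1).
- For small increments, a second Newton step enforces a chosen forecast of $b_t$ exactly. The violation then equals $W_b$, or $V_b$ if one prefers, and the active set may still change (Theorem 2).
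- We prove a lower bound of order $W_b$ for every fixed number of barrier evaluations per round (Theorem 3).

## II. Preliminaries

This section fixes the model and the assumptions, and builds two subroutines from the Newton step.

### A. Definitions

Let $X\subset\mathbb R^N$ be the convex set defined by the fixed generalized inequalities. In round $t=1,\dots,T$, we implement $x_t$ and then observe the problem

$$f_t^*=\min\{c_t^\top x:\ x\in X,\ A_tx=b_t\}.\tag{1}$$

The data of round $0$ are known in advance, and the data of rounds $t<0$ are defined to equal them. In [1], only $b_t$ varies. We write $\|\cdot\|$ for the Euclidean and spectral norms, and define

$$R_{\rm d}(T)=\sum_{t=1}^T(c_t^\top x_t-f_t^*),\qquad R_{\rm abs}(T)=\sum_{t=1}^T|c_t^\top x_t-f_t^*|,$$

$$\mathrm{Vio}(T)=\sum_{t=1}^T\big(\mathrm{dist}(x_t,X)+\|A_tx_t-b_t\|\big).$$

The absolute regret $R_{\rm abs}$ dominates both $R_{\rm d}$ and the epsilon-regret of [1]. With $\Delta b_t=b_t-b_{t-1}$, let

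$$V_b=\sum_{t=1}^T\|\Delta b_t\|,\qquad W_b=\sum_{t=1}^T\|\Delta^2b_t\|,\qquad V_A=\sum_{t=1}^T\|\Delta A_t\|.$$

We always have $W_b\le2V_b$. If $A$ is fixed, then $\Delta b_t=A(x_t^*-x_{t-1}^*)$ for any optima $x_t^*$, so $V_b\le\|A\|V_T$.

Our bounds use a finer quantity. For an integer $h\ge1$, let

$$U_b=\min_u\sum_{t=1}^T\big(\|b_t-u_t\|+h^2\|\Delta^2u_t\|\big),\tag{2}$$

where $u_t=b_0$ for $t\le0$. Define $U_c$ in the same way. Then

$$U_b\le\min\{h^2W_b,\ 3hV_b\}.\tag{3}$$

For the first bound, take $u=b$. For the second, let $u_t$ be the mean of $b_{t-h+1},\dots,b_t$. Then $\sum_t\|b_t-u_t\|\le hV_b$ and $\Delta^2u_t=(\Delta b_t-\Delta b_{t-h})/h$.

#### 1) Assumptions

1. The set $X$ is compact and convex, has nonempty interior, and lies in $\{\|x\|\le D\}$. It has a $\nu$-self-concordant barrier $\phi$, with $\nu\ge1$.
2. Problem (1) is feasible in every round.
3. For a known $\Lambda>0$, every round has a multiplier $y_t^*$ with $\|y_t^*\|\le\Lambda/2$ and
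$$c_t^\top x+\langle y_t^*,A_tx-b_t\rangle\ge f_t^*\quad\text{for all }x\in X.\tag{4}$$

For comparison, [1] assumes strict feasibility and requires, at every strictly feasible point of every round,

$$\left\|\begin{bmatrix}\nabla^2\phi(x)&A^\top\\A&0\end{bmatrix}^{-1}\right\|\le\frac1m,\qquad\|\Delta b_t\|\le\sqrt{\frac{3m}{160}}.\tag{5}$$

(The arXiv version prints the first condition without the inverse, but its Lemma 5 uses it as stated here.) Appendix A shows that (5) implies Assumption 3. So does the much weaker condition that $A_tX$ contain a ball of radius $r>0$ around each $b_t$, which we call a *margin* $r$. Compactness is the only assumption that we add to those of [1]. If the optima lie inside a known ball, it is obtained by adding that ball as a constraint.

To see how restrictive (5) is, take $X=[0,1]^2$ with the logarithmic barrier, $A=(1\ \ 1)$, and $c=(1,2)$. Condition (5) implies

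$$m\le A\nabla^2\phi(x)^{-1}A^\top\le\sum_{i=1}^2\min\{x_i,1-x_i\}^2.$$

Letting $x$ approach the optimal vertex gives $|b_t-1|\ge\sqrt m$. The increments allowed by (5) therefore never let the load cross the capacity $1$ of the cheaper generator. Assumptions 1–3 hold with $\Lambda=4$ for every sequence in $[0,2]$.

#### 2) Newton Step

We work with primal-dual points $z=(x,y)$ in $Z=X\times\{\|y\|\le\Lambda\}$. The function $\Phi(z)=\phi(x)-\log(\Lambda^2-\|y\|^2)$ is a barrier for $Z$ with parameter $\vartheta=\nu+1$. Put $n=\lceil\sqrt\vartheta\,\rceil$. Let $\|\cdot\|_z$ be the norm induced by $\nabla^2\Phi(z)$, and let $\|\cdot\|_z^*$ be its dual. We use the following facts [16, Secs. 4.1–4.2], for interior $z$. They hold for every self-concordant barrier with its own parameter.

- **(F1)** If $\|d\|_z<1$, then $z+d$ is interior and $(1-\|d\|_z)^2\nabla^2\Phi(z)\preceq\nabla^2\Phi(z+d)\preceq(1-\|d\|_z)^{-2}\nabla^2\Phi(z)$.
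- **(F2)** If $z+d$ is interior, then $\langle\nabla\Phi(z+d)-\nabla\Phi(z),d\rangle\ge\|d\|_z^2/(1+\|d\|_z)\ge\|d\|_z-1$.
- **(F3)** We have $\|\nabla\Phi(z)\|_z^*\le\sqrt\vartheta$, and $\langle\nabla\Phi(z),z'-z\rangle\le\vartheta$ for all $z'\in Z$.

Applying (F2) with $d=(z'-z)/2$, and (F3) at $z+d$, gives

$$\langle\nabla\Phi(z),z'-z\rangle+\|z'-z\|_z\le2\vartheta+2\quad\text{for all }z'\in Z.\tag{6}$$

A *problem* is a pair $p=(A,q)$ with $q=(c,b)$. It need not be feasible. The problem of round $t$ is $p_t=(A_t,q_t)$. Define

$$S=\begin{bmatrix}0&A^\top\\-A&0\end{bmatrix},\qquad\mathrm{gap}(z,p)=\max_{z'\in Z}\langle Sz+q,z-z'\rangle,$$

and the weighted norms

$$|q|=2D\|c\|+2\Lambda\|b\|,\qquad|A|=4nD\Lambda\|A\|,\qquad|p|=|q|+|A|.$$

They satisfy

$$\langle q,z-z'\rangle\le|q|,\qquad|Sz|\le|A|/n,\qquad\|q\|_z^*\le|q|/2.\tag{7}$$

The last inequality follows from the first, because $z\pm d\in Z$ whenever $\|d\|_z\le1$.

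For an accuracy $\varepsilon>0$, let $\eta=2\vartheta/\varepsilon$. The residual and the Newton direction at $z$ are

$$r(z)=\nabla\Phi(z)+\eta(Sz+q),\qquad d=-\big(\nabla^2\Phi(z)+\eta S\big)^{-1}r(z).$$

The matrix is invertible because $S$ is skew-symmetric. It has the same size as the KKT matrix in (5). A Newton step costs one evaluation of the barrier derivatives and one factorization. We call $z$ *$\varepsilon$-centered for $p$* if $\|r(z)\|_z^*\le1/9$.

**Lemma 1.** *We have $\|d\|_z^2=-\langle r(z),d\rangle$, and hence $\|d\|_z\le\|r(z)\|_z^*$. If $\|d\|_z\le1/4$, then $z+d$ is $\varepsilon$-centered for $p$.*

*Proof.* The identity follows from $\langle Sd,d\rangle=0$. The Newton equation gives $r(z+d)=\nabla\Phi(z+d)-\nabla\Phi(z)-\nabla^2\Phi(z)d$. For any $d$ with $\lambda=\|d\|_z\le1/4$, (F1) gives

$$\|\nabla\Phi(z+d)-\nabla\Phi(z)-\nabla^2\Phi(z)d\|_{z+d}^*\le\frac{\lambda}{1-\lambda}\int_0^1\Big(\frac1{(1-s\lambda)^2}-1\Big)ds=\frac{\lambda^2}{(1-\lambda)^2}\le\frac19.\tag{8}$$

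This proves the second claim. ∎

**Lemma 2.** *Let $z,z'\in Z$, and let $p,p'$ be problems.*

*(a) We have $|\mathrm{gap}(z,p)-\mathrm{gap}(z,p')|\le|p-p'|$. Every problem has a point of zero gap.*

*(b) If $z$ is $\varepsilon$-centered for $p$, then $\mathrm{gap}(z,p)\le\varepsilon$.*

*(c) If $p$ and $p'$ have the same matrix, then $\langle q'-q,z'-z\rangle\le\mathrm{gap}(z,p)+\mathrm{gap}(z',p')$.*

*(d) If $p$ and $p'$ have the same matrix and $s\in[0,1]$, then*
$$\mathrm{gap}\big((1-s)z+sz',(1-s)p+sp'\big)\le(1-s)\,\mathrm{gap}(z,p)+s\,\mathrm{gap}(z',p')+s(1-s)\langle q'-q,z-z'\rangle.$$

*(e) If $z=(x,y)$, then $\mathrm{gap}(z,p_t)\ge c_t^\top x-f_t^*+\Lambda\|A_tx-b_t\|$.*

*Proof.* With $L(x,y)=c^\top x+\langle y,Ax-b\rangle$, we have $\langle Sz+q,z-z'\rangle=L(x,y')-L(x',y)$. A saddle point of $L$ on $Z$ exists by the minimax theorem, and it has zero gap. Together with (7), this proves (a). Taking $x'=x_t^*$ and maximizing over $y'$ proves (e).

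For (b), (F3) and (6) give

$$\eta\langle Sz+q,z-z'\rangle\le\langle\nabla\Phi(z),z'-z\rangle+\tfrac19\|z'-z\|_z\le\tfrac89\vartheta+\tfrac19(2\vartheta+2)\le2\vartheta.$$

For (c), add $\langle Sz+q,z-z'\rangle$ and $\langle Sz'+q',z'-z\rangle$, and use skew-symmetry. For (d), write $\mathrm{gap}(z,p)=\langle q,z\rangle+\max_{w\in Z}\langle-Sz-q,w\rangle$. The maximum is jointly convex in $(z,q)$, and expanding the bilinear term gives the claim. ∎

The first subroutine, `Move`, follows a segment of problems $p(s)=(A,q+sv)$, $0\le s\le1$, at a fixed accuracy $\varepsilon$. It starts at $s_0=0$ from a point $z_0$ that is $\varepsilon$-centered for $p(0)$. Let $d_i(s)$ be the Newton direction at $z_i$ for $p(s)$. Set

$$s_{i+1}=\max\{s\in[s_i,1]:\|d_i(s)\|_{z_i}\le1/4\},\qquad z_{i+1}=z_i+d_i(s_{i+1}).$$

Since $d_i(s)$ is affine in $s$, this takes one factorization and one scalar quadratic equation. By Lemma 1, the step is well defined and $z_i$ is $\varepsilon$-centered for $p(s_i)$. The subroutine stops when $s_i=1$, in which case it *arrives*, or after $14n$ steps. It returns its last iterate.

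**Lemma 3.** *If `Move` returns $z'$ without arriving, then $\langle v,z_0-z'\rangle>3\varepsilon$. If it arrives, then it also arrives from $z_0$ when the target is any other problem on the segment.*

*Proof.* If it does not arrive, each step $d_i=z_{i+1}-z_i$ has local norm exactly $1/4$. Let $r_i$ be the residual of $z_i$ for $p(s_i)$. Lemma 1 gives

$$(s_{i+1}-s_i)\,\eta\langle v,z_i-z_{i+1}\rangle=\|d_i\|_{z_i}^2+\langle r_i,d_i\rangle\ge\frac1{16}-\frac1{36}=\frac5{144}.$$

Take square roots, sum over the $14n$ steps, and apply the Cauchy–Schwarz inequality. Since $\sum_i(s_{i+1}-s_i)\le1$, we get $\eta\langle v,z_0-z'\rangle\ge5(14n)^2/144>6\vartheta$. This is the first claim.

In each step, the admissible values of $s$ form an interval containing $s_i$. A run with a nearer target therefore has the same iterates until that target becomes admissible, and then it arrives. ∎

The second subroutine, `Refine`, is given by the next lemma.

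**Lemma 4.** *Let $z$ be $\varepsilon$-centered for $p$, and let $|p'-p|\le2\varepsilon$. At most $62n$ Newton steps produce a point that is $(\varepsilon/16)$-centered for $p'$.*

*Proof.* First run `Move` from $(A,q)$ to $(A,q')$. It arrives, by Lemma 3 and (7).

Next change $A$ to $A'$ in $16n$ equal increments, with a Newton step after each. By (7), an increment changes the residual by at most $\eta|A'-A|/(32n^2)\le1/8$ in the dual norm. As $1/9+1/8<1/4$, Lemma 1 applies.

Finally, multiply $\eta$ by $\beta=2^{1/(8n)}\le1+1/(8n)$ a total of $32n$ times, with a Newton step after each. A multiplication turns the residual into $\beta r(z)-(\beta-1)\nabla\Phi(z)$. By (F3), its dual norm is at most $1/8+1/8$, so Lemma 1 applies again. ∎

## III. Algorithms

Suppose that $\kappa\ge1$ Newton steps are allowed per round, and put $h=\lceil90n/\kappa\rceil$. This is the value of $h$ used in (2).

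*Blocks.* For $k\ge0$, let $H=2^kh$. The blocks of level $k$ are the intervals $I=[a,a+2H]$ with $a\in\{0,2H,4H,\dots\}$. The parent $I^+$ is the block of level $k+1$ that contains $I$. A block is *initial* if $a=0$. The *release time* of $I$ is $\tau=a-H$. Every positive multiple of $h$ is the release time of exactly one block, because it is an odd multiple of exactly one $H$.

*Forecasts.* Let $q_I(\cdot)$ be the affine function of time that has the same average as $q_t$ over the integers of $(\tau-2H,\tau-H]$, and also over those of $(\tau-H,\tau]$. The forecast of $I$ is $\ell_I(s)=(A_\tau,q_I(s))$. Its displacement is $v_I=q_I(a+2H)-q_I(a)$. Initial blocks have $\ell_I\equiv p_0$.

*Records.* A record $(\varepsilon,I',z^-,z^+)$ consists of an accuracy, a block $I'=[a',a'']$, and two points such that:

- $z^-$ and $z^+$ are $\varepsilon$-centered for $\ell_{I'}(a')$ and $\ell_{I'}(a'')$, respectively;
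- $\langle v_{I'},z^--z^+\rangle\le3\varepsilon$;
- `Move`, started at $z^-$, arrives at $\ell_{I'}(a'')$.

Each block $I$ receives a stack $\Sigma_I$ with one record for each of the accuracies $\varepsilon_I,16\varepsilon_I,16^2\varepsilon_I,\dots$. The most accurate record is on top.

As in [1], initialization is offline. Choose $\varepsilon_0>0$. For each $j\ge0$, compute a point $z^{(j)}$ that is $16^j\varepsilon_0$-centered for $p_0$. A single point with $\|\nabla\Phi(z)\|_z^*\le1/10$ serves for all large $j$, and Lemma 4 gives the others. Only finitely many points are therefore stored.

---

**Algorithm 1: Multilevel online interior-point method**

**Initialization:** give every initial block $I$ the records $(16^j\varepsilon_0,I,z^{(j)},z^{(j)})$, $j\ge0$.

**For** $t=1,2,\dots$:

- Take the top record $(\varepsilon,I',z^-,z^+)$ of the level-$0$ block with $a<t\le a+2h$.
- Let $z_t=(x_t,y_t)$ be the value at time $t$ of the affine path from $z^-$ to $z^+$ over $I'$.
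- Implement $x_t$ and observe $p_t$.
- Advance by $\kappa$ Newton steps the job whose release time satisfies $0<\tau<t\le\tau+h$, if there is one.

**Job of a non-initial block** $I=[a,a+2H]$ **of level** $k$:

1. Let $\delta_I=\max_{s\in I}|\ell_I(s)-\ell_{I^+}(s)|$, which is attained at an endpoint. Let $\Sigma_I$ consist of the records of $\Sigma_{I^+}$ whose accuracy parameter is at least $2^k\delta_I$. Call its top record $(\varepsilon,I',z^-,z^+)$.
2. `Move` $z^-$ along $\ell_{I'}$ to $\ell_{I'}(a)$.
3. `Refine` the result into a point $\hat z^-$ that is $(\varepsilon/16)$-centered for $\ell_I(a)$.
4. `Move` $\hat z^-$ toward $\ell_I(a+2H)$ at accuracy $\varepsilon/16$, obtaining $\hat z^+$.
5. If $\langle v_I,\hat z^--\hat z^+\rangle\le3\varepsilon/16$, push $(\varepsilon/16,I,\hat z^-,\hat z^+)$ onto $\Sigma_I$.

---

The algorithm uses neither $T$ nor any variation of the data. Each job creates at most one record, which is obsolete once its block ends. Apart from the initial points, $O(\log T)$ records are needed at any time.

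**Theorem 1.** *Let Assumptions 1–3 hold. There is an absolute constant $C$ such that, for every data sequence, Algorithm 1 takes at most $\kappa$ Newton steps in each round, keeps $x_t$ in the interior of $X$, and satisfies*

$$R_{\rm abs}(T)\le\Gamma_T,\qquad\mathrm{Vio}(T)\le\frac{2\Gamma_T}{\Lambda},\qquad\Gamma_T=C\big(h\varepsilon_0+\Lambda U_b+DU_c+hnD\Lambda V_A\big).$$

*In particular, if $A$ and $c$ are fixed, $\kappa=1$, and $\varepsilon_0=\Lambda/h$, then*

$$\frac{R_{\rm abs}(T)}{\Lambda}+\mathrm{Vio}(T)\le C'\big(1+\min\{\sqrt\nu\,V_b,\ \nu W_b\}\big),\tag{9}$$

*where $C'$ is an absolute constant.*

*Proof.* Let $u_t$ be the pair of minimizing sequences in $U_c$ and $U_b$. Continue it affinely for $t>T$, and set $q_t=u_t$ and $A_t=A_T$ there. This does not affect $x_1,\dots,x_T$. Define

$$U=\sum_{t\in\mathbb Z}\big(|q_t-u_t|+h^2|\Delta^2u_t|+h|\Delta A_t|\big)=2\Lambda U_b+2DU_c+4hnD\Lambda V_A.$$

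*Step 1: the algorithm is well defined.* A job takes at most $14n+62n+14n\le\kappa h$ Newton steps. It therefore ends by round $\tau+h\le a$. The job of the parent, if there is one, is released by time $\tau-H$ and ends by round $\tau$.

We claim that if $I$ has level $k$, then every record $(\varepsilon,I',\cdot,\cdot)$ of $\Sigma_I$ satisfies

$$I\subseteq I',\qquad\max_{s\in I}|\ell_I(s)-\ell_{I'}(s)|\le2^{1-k}\varepsilon.\tag{10}$$

This is trivial if $I'=I$. For an inherited record, induction bounds the distance between $\ell_{I^+}$ and $\ell_{I'}$ on $I^+$ by $2^{-k}\varepsilon$. Line 1 ensures that $\delta_I\le2^{-k}\varepsilon$, and (10) follows.

Consequently, line 2 arrives by Lemma 3, and Lemma 4 applies in line 3. If the test in line 5 passes, then line 4 has arrived, again by Lemma 3. The tuple that is pushed is thus a record.

*Step 2: accuracy of the forecasts.* For $I=[a,a+2H]$, let $\Omega_I$ be the set of integers in $(a-8H,a+8H]$. Put

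$$e_I=\frac1H\min_{g\text{ affine}}\sum_{t\in\Omega_I}|q_t-g(t)|+\sum_{t\in\Omega_I}|\Delta A_t|.$$

Consider the affine function that agrees with $u$ at $a-8H-1$ and $a-8H$. At $t\in\Omega_I$, it differs from $u_t$ by $\sum_{i=a-8H+1}^t(t-i+1)\Delta^2u_i$. Hence

$$He_I\le\sum_{t\in\Omega_I}\big(|q_t-u_t|+256H^2|\Delta^2u_t|+H|\Delta A_t|\big).$$

Each $t$ lies in at most eight windows of a given level, so

$$\sum_{I\text{ of level }k}He_I\le2048\cdot4^kU.\tag{11}$$

Let $g$ attain the minimum in $e_I$, and put $\bar\ell(s)=(A_a,g(s))$. Call a block a *relative* of $I$ if it is $I^+$, or if it has level $k$ and its left end lies in $[a-2H,a+4H]$. The two averaging windows of a relative $I'$ lie in $\Omega_I$, and their midpoints are at least $H$ apart. The norms of the affine function $q_{I'}-g$ at these midpoints sum to at most the first term of $e_I$. The matrix of $\ell_{I'}$ differs from $A_a$ by at most the second term. Extrapolating over a distance of at most $16H$, we obtain

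$$|\ell_{I'}(s)-\bar\ell(s)|\le17e_I\quad\text{for }|s-a|\le8H.\tag{12}$$

The forecasts of any two relatives therefore differ by at most $34e_I$ on this range. In particular, $\delta_I\le34e_I$. Since $\sum_{t=a+1}^{a+2H}|p_t-\bar\ell(t)|\le2He_I$, we also have

$$\sum_{t=a+1}^{a+2H}|p_t-\ell_I(t)|\le36He_I.\tag{13}$$

*Step 3: failed tests.* Fix a level, and index its blocks by their left ends $a_i=2Hi$, $i\ge0$. Write $\ell_i,v_i,e_i$ accordingly. Let $w_i\in Z$ have zero gap for $\ell_i(a_i)$. For $i\ge1$, Lemma 2(a) and (12) give

$$\mathrm{gap}\big(w_{i-1},\ell_i(a_{i-1})\big)\le34e_i,\qquad\mathrm{gap}\big(w_{i+2},\ell_i(a_{i+2})\big)\le34e_i.$$

Define

$$J_i=\langle v_i,w_{i-1}-w_{i+2}\rangle+68e_i.$$

Lemma 2(c) gives $3\langle v_i,w_{i+2}-w_{i-1}\rangle\le68e_i$, so $J_i\ge0$.

Consider the job of block $i$, and put $\hat\varepsilon=\varepsilon/16$. The points $\hat z^-$ and $\hat z^+$ are $\hat\varepsilon$-centered for $\ell_i(a_i)$ and $\ell_i(a_i+2Hs)$, for some $s\in[0,1]$. Lemma 2(b) and (c) give

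$$\langle v_i,\hat z^--w_{i-1}\rangle\le\hat\varepsilon+34e_i,\qquad(2-s)\langle v_i,w_{i+2}-\hat z^+\rangle\le\hat\varepsilon+34e_i.$$

Since $2-s\ge1$, it follows that $\langle v_i,\hat z^--\hat z^+\rangle\le J_i+2\hat\varepsilon$. Therefore

$$\text{the test in line 5 can fail only if }\varepsilon<16J_i.\tag{14}$$

A single $J_i$ can be of first order in the drift, as happens when the active set changes. Their sum, however, is of second order. Put $\bar w_i=w_i+w_{i+1}+w_{i+2}$. Since $v_0=0$, summation by parts and (7) give, for every $j$,

$$\sum_{i=1}^j\langle v_i,w_{i-1}-w_{i+2}\rangle=\sum_{i=1}^j\langle v_i-v_{i-1},\bar w_{i-1}-\bar w_j\rangle\le3\sum_{i=1}^j|v_i-v_{i-1}|.$$

By (12), $|v_i-v_{i-1}|\le68e_i$. Hence

$$\sum_{i=1}^jJ_i\le272\sum_{i=1}^je_i.\tag{15}$$

*Step 4: summation over levels.* The accuracy selected in line 1 satisfies $\varepsilon\le\max\{\varepsilon_{I^+},16\cdot2^k\delta_I\}$. If the test passes, then $\varepsilon_I=\varepsilon/16$. Otherwise, $\varepsilon_I=\varepsilon<16J_I$ by (14). In both cases,

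$$\varepsilon_I\le\frac{\varepsilon_{I^+}}{16}+34\cdot2^ke_I+16J_I.$$

Let $E_k$ be the sum of $2H\varepsilon_I$ over the blocks of level $k$ with $a<T$. The initial block contributes $2^{k+1}h\varepsilon_0$. Every parent has two children of half its length. Thus (11) and (15) give, with an absolute constant $C_1$,

$$E_k\le2^{k+1}h\varepsilon_0+\frac{E_{k+1}}{16}+C_18^kU.$$

For large $k$, only the initial block contributes, so $16^{-k}E_k\to0$. Unrolling the recursion yields

$$E_0\le\sum_{k\ge0}16^{-k}\big(2^{k+1}h\varepsilon_0+C_18^kU\big)\le3h\varepsilon_0+2C_1U.$$

*Step 5: regret and violation.* Let $I$ be the level-$0$ block used in round $t$, and let $I'$ be the block of its top record. The point $z_t$ is a convex combination of interior points. By Lemma 2(b) and (d), $\mathrm{gap}(z_t,\ell_{I'}(t))\le\frac74\varepsilon_I$. Lemma 2(a) and (10) then give

$$\mathrm{gap}(z_t,p_t)\le4\varepsilon_I+|p_t-\ell_I(t)|.$$

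By (11) and (13), for a suitable $C$,

$$\sum_{t=1}^T\mathrm{gap}(z_t,p_t)\le4E_0+36\cdot2048\,U\le\Gamma_T.$$

Inequality (4) gives $c_t^\top x_t-f_t^*\ge-\frac\Lambda2\|A_tx_t-b_t\|$. Together with Lemma 2(e), this shows that both $\frac\Lambda2\|A_tx_t-b_t\|$ and $|c_t^\top x_t-f_t^*|$ are at most $\mathrm{gap}(z_t,p_t)$. Summing proves the general bounds, and (3) gives (9). ∎

Since $W_b\le2V_b\le2\|A\|V_T$, the bound (9) recovers the orders $O(1+V_T)$ and $O(1+V_b)$ without (5). It is smaller whenever the load has a smooth trend. For example, if $b_t$ is a sinusoid of period $\sqrt T$, then $V_b=\Theta(\sqrt T)$ and $W_b=O(1)$. `OIPM-TEC` satisfies the previous round's constraint, so its violation is exactly $V_b$, whereas ours stays bounded. By (2), noise around such a trend is charged at a rate that does not depend on $\nu$.

When (5) does hold and the data are rough, [1] has the better constants, since its path lengths carry no factor $\sqrt\nu$. Its signed regret also benefits from cancellation among the terms $f_{t-1}^*-f_t^*$, which $R_{\rm abs}$ does not allow.

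We now remove all constants from the violation bound when the increments are small. Let $A$ be fixed and of full row rank. Local norms at $x$ now refer to $\phi$. Call an interior point $x$ a *near-center* for $b$ if $Ax=b$ and $\|\nabla\phi(x)+A^\top y\|_x^*\le1/9$ for some $y$. We require only that

$$A\nabla^2\phi(x)^{-1}A^\top\succeq m\,\mathrm{Id}\quad\text{at the near-centers for }b_0,\dots,b_T.\tag{16}$$

This follows from (5). It also follows from a margin $r$, with $\sqrt m=4r/(9\vartheta)$ (Appendix A). It therefore permits changes of active set, as in the two-generator example. With $Q=\nabla^2\phi(x)$, put $B_x=Q^{-1}A^\top(AQ^{-1}A^\top)^{-1}$. Then $AB_x=\mathrm{Id}$, and (16) gives $\|B_xv\|_x\le\|v\|/\sqrt m$.

---

**Algorithm 2: Exact enforcement of a forecast**

**Initialization:** as in Algorithm 1, together with a near-center $\bar x$ for $b_0$. Put $\gamma=\sqrt m/2$.

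**For** $t=1,2,\dots$:

1. Receive a forecast $\hat b_t$ and the decision $\tilde x_t$ of Algorithm 1. Put $e=\hat b_t-A\tilde x_t$.
2. If $e=0$, implement $x_t=\tilde x_t$. Otherwise, implement
$$x_t=\frac{\gamma\tilde x_t+\|e\|x^\sharp}{\gamma+\|e\|},\qquad x^\sharp=\bar x+B_{\bar x}\Big(\hat b_t-b_{t-1}+\gamma\frac e{\|e\|}\Big).$$
3. Observe $p_t$ and pass it to Algorithm 1.
4. Solve $\nabla^2\phi(\bar x)d+A^\top y=-\nabla\phi(\bar x)$, $Ad=\Delta b_t$. Replace $\bar x$ by $\bar x+d$.

---

Lines 2 and 4 share one factorization. With $\kappa=1$, the total is two factorizations per round, as in [1].

**Theorem 2.** *Let Assumptions 1–3 and (16) hold, and let $\|c_t\|\le\bar c$. Suppose that $\|\Delta b_t\|\le\sqrt m/5$ and $\|\hat b_t-b_{t-1}\|\le\sqrt m/5$ for all $t$. Then Algorithm 2 keeps $x_t$ interior, satisfies $Ax_t=\hat b_t$, and achieves*

$$\mathrm{Vio}(T)=\sum_{t=1}^T\|b_t-\hat b_t\|,\qquad R_{\rm abs}(T)\le\Gamma_T+\frac{4D\bar c}{\sqrt m}\Big(\frac{2\Gamma_T}\Lambda+\mathrm{Vio}(T)\Big).$$

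*Proof.* We first show that $\bar x$ remains a near-center. In line 4, write $d=d_0+B_{\bar x}\Delta b_t$, so that $Ad_0=0$. The two terms are orthogonal in the local inner product, and $\|d_0\|_{\bar x}^2=-\langle\nabla\phi(\bar x),d_0\rangle\le\|d_0\|_{\bar x}/9$. Hence $\|d\|_{\bar x}^2\le\frac1{81}+\frac1{25}<\frac1{16}$. Estimate (8), applied to $\phi$, shows that $\bar x+d$ is a near-center for $b_t$.

In line 2, $\|x^\sharp-\bar x\|_{\bar x}\le\frac15+\frac12<1$, so $x^\sharp$ and $x_t$ are interior. We have $A\tilde x_t=\hat b_t-e$ and $Ax^\sharp=\hat b_t+\gamma e/\|e\|$. Thus $Ax_t=\hat b_t$, which gives the violation. Finally,

$$|c_t^\top(x_t-\tilde x_t)|\le\frac{2D\bar c\,\|e\|}{\gamma}\le\frac{4D\bar c}{\sqrt m}\big(\|A\tilde x_t-b_t\|+\|b_t-\hat b_t\|\big).$$

Sum over $t$ and apply Theorem 1 to $\tilde x_t$. ∎

For fixed $c$, the choice $\hat b_t=b_{t-1}$ gives $\mathrm{Vio}(T)=V_b$ and $R_{\rm abs}(T)=O(1+V_T)$. This matches [1] with (16) in place of (5), and with larger admissible increments. The choice $\hat b_t=2b_{t-1}-b_{t-2}$ gives $\mathrm{Vio}(T)=W_b$ and $R_{\rm abs}(T)=O(1+W_b)$.

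## IV. Lower Bound

One might hope that higher-order extrapolation would replace $W_b$ by a sum of third differences. We show that this is impossible with a fixed budget per round, even with perfect forecasts.

In this section, an algorithm knows $A$, $c$, and the whole sequence $(b_t)$. It learns about $X$ only through *queries*. A query at $x$ reports whether $x$ is interior and, if so, returns $\phi(x)$ and all its derivatives. All other computation is free. A Newton step uses one query.

**Theorem 3.** *There is an absolute constant $\alpha\in(0,1/4]$ with the following property. Let $\kappa\ge1$ and $M\ge2$ be integers, and let $T=M^3$. There is a finite family of instances in $\mathbb R^7$ that satisfy Assumptions 1–3 with absolute constants $\nu,D,\Lambda$. They share fixed $A$ and $c$, and a sequence $(b_t)$ with*

$$V_b=\Theta(T^{2/3}),\qquad W_b=\Theta(T^{1/3}),\qquad\sum_{t=1}^T\|\Delta^3b_t\|=O(1).$$

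*Every randomized algorithm that makes at most $\kappa T$ queries in total satisfies, on some instance of the family,*

$$\mathbb E\big[R_{\rm d}(T)+6\,\mathrm{Vio}(T)\big]\ge\frac{\alpha^{8\kappa}}{16}\,T^{1/3}.$$

Theorem 1 gives $O(T^{1/3})$ on these instances, so its order is optimal. Bounded regret and violation would require $\Omega(\log T)$ queries per round.

*Proof.* Write $x=(w,s)\in\mathbb R^6\times\mathbb R$, with $Ax=w$ and $c^\top x=s$. For $t\ge0$, let

$$b_t=\frac1{\sqrt3}\Big(\cos\frac{2\pi t}{M^i},\ \sin\frac{2\pi t}{M^i}\Big)_{i=1,2,3}.$$

Then $\|b_t\|=1$, and $\|\Delta^jb_t\|=\Theta(M^{-j})$ for $1\le j\le3$ and $t\ge j$. The terms with $t<j$ are $O(1/M)$. This gives the three variations.

If $1\le t<t'\le T$, then $t'-t=M^{i-1}l$ for some $i\le3$ and some $l$ not divisible by $M$. The $i$th angles then differ by at least $2\pi/M$ modulo $2\pi$, so $\|b_t-b_{t'}\|\ge4/(\sqrt3M)$. The closed balls of radius $\rho_0=1/(2M)$ around $b_1,\dots,b_T$ are therefore disjoint.

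We hide $L=4\kappa$ bits $\xi_{t,0},\dots,\xi_{t,L-1}\in\{0,1\}$ in the boundary of $X$ above each $b_t$. Put

$$\rho_j=\alpha^j\rho_0,\qquad\sigma=s-\|w\|^2,\qquad\sigma_{t,j}=\sum_{i<j}\alpha\xi_{t,i}\rho_i^2.$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. With sums over $1\le t\le T$ and $0\le j<L$, define

$$f(w)=\|w\|^2+\sum_{t,j}\alpha\xi_{t,j}\rho_j^2\,\zeta\Big(\frac{\|w-b_t\|}{\rho_j}\Big),$$

$$G(x)=\sigma-\sum_{t,j}\alpha\xi_{t,j}\rho_j^2\,\zeta\Big(\frac{\|w-b_t\|}{\rho_j}\Big)\zeta\Big(\frac{\sigma-\sigma_{t,j}}{\rho_j^2}\Big).$$

The term $(t,j)$ of $G$ vanishes outside the closed cell

$$\mathcal C_{t,j}=\{x:\ \|w-b_t\|\le\rho_j,\ |\sigma-\sigma_{t,j}|\le\rho_j^2\}.$$

Because $\alpha\le1/4$, both cutoffs of this term equal $1$ on a neighborhood of $\mathcal C_{t,j+1}$. In particular, the cells are nested. Since $\alpha\rho_j^2>2\rho_{j+1}^2$, the two positions of $\mathcal C_{t,j+1}$ that correspond to $\xi_{t,j}=0$ and $\xi_{t,j}=1$ are disjoint.

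**Lemma 5.** *There are absolute constants $\alpha\in(0,1/4]$ and $C_0$ such that, for all values of the bits, $f$ is convex and $\phi=-C_0\log G-\log(4-s)$ is a $(2C_0+1)$-self-concordant barrier for $X=\{f(w)\le s\le4\}$.*

The lemma is proved in Appendix B. We have $f_t^*=f(b_t)=1+\sigma_{t,L}$ and $\nabla f(b_t)=2b_t$. Assumptions 1–3 thus hold with $D=5$ and $\Lambda=4$.

Every $(w,s)\in X$ satisfies $s\ge f_t^*-2\|w-b_t\|$. Apply this to the projection of $x_t=(w_t,s_t)$ onto $X$. We get $s_t-f_t^*\ge-3\big(\mathrm{dist}(x_t,X)+\|w_t-b_t\|\big)$, and therefore

$$R_{\rm d}(T)+6\,\mathrm{Vio}(T)\ge\sum_{t=1}^T|s_t-f_t^*|.\tag{17}$$

Now draw the bits independently and uniformly. At a query $x$, reveal in order of increasing $j$ all bits $\xi_{t,j}$ with $x\in\mathcal C_{t,j}$. They concern at most one $t$ and determine $G$ near $x$, so they determine the answer. The choice of the next bit to reveal depends only on the bits already revealed and on the algorithm's randomness. Unrevealed bits therefore remain independent and uniform.

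After a new bit $\xi_{t,j}$ is revealed, $x$ lies in $\mathcal C_{t,j+1}$ with conditional probability at most $1/2$. A query thus reveals at most two new bits in expectation. In total, at most $2\kappa T=LT/2$ bits are revealed in expectation. The last bit of a round is revealed only after all its other bits. Hence the expected number of rounds whose last bit is never revealed is at least $T/2$.

Condition on all revealed bits and on the algorithm's randomness, which fixes every $s_t$. In each such round, the conditional expectation of $|s_t-f_t^*|$ is at least $\alpha\rho_{L-1}^2/2$. The expectation of (17) is therefore at least

$$\frac{T\alpha\rho_{L-1}^2}{4}=\frac{\alpha^{8\kappa-1}M}{16}.$$

Some choice of the bits attains at least this average. ∎

## V. Conclusion

One Newton step per round suffices to track a fully time-varying conic program through jumps and changes of active set. When only the right-hand side varies, regret and violation are bounded by its second-order variation. This order cannot be improved with a fixed number of barrier evaluations per round.

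The results are theoretical: the absolute constants are large, and we report no numerical experiments. We have not shown that the powers of $\nu$ in (9) are optimal. It also remains open whether the first-order term $V_A$ can be replaced by a second-order one.

## Appendix

### A. Relations Between the Assumptions

*Condition (5) implies (16) and Assumption 3.* With $Q=\nabla^2\phi(x)$, the matrices $B_x$ and $-(AQ^{-1}A^\top)^{-1}$ are blocks of the inverse in (5). Both therefore have norm at most $1/m$. This gives the inequality in (16) at every strictly feasible point.

Let $x$ minimize $\eta c^\top x+\phi(x)$ subject to $Ax=b_t$. Then $c+A^\top y=-\nabla\phi(x)/\eta$ for some $y$. Multiplying by $B_x^\top$ and using (F3) gives

$$\|y\|\le\frac{\|c\|}{m}+\frac{\sqrt{\nu/m}}{\eta}.$$

For every $x'\in X$, (F3) also gives

$$c^\top x'+\langle y,Ax'-b_t\rangle=c^\top x-\frac{\langle\nabla\phi(x),x'-x\rangle}{\eta}\ge f_t^*-\frac\nu\eta.$$

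Any limit point of $y$ as $\eta\to\infty$ satisfies (4). Assumption 3 thus holds for every positive $\Lambda\ge2\|c\|/m$.

*A margin $r$ implies Assumption 3 and (16).* The optimal value of (1) is a convex function of the right-hand side. On the ball of radius $r$ around $b_t$, its absolute value is at most $D\|c_t\|$. It therefore has a subgradient at $b_t$ of norm at most $2D\|c_t\|/r$. The negative of this subgradient satisfies (4).

Now let $x$ be a near-center for $b_t$, with associated vector $y$. Let $v$ be a unit vector, with its sign chosen so that $\langle y,v\rangle\le0$. Take $x'\in X$ with $Ax'=b_t+rv$. Then $\langle\nabla\phi(x),x'-x\rangle\ge-\|x'-x\|_x/9$. Inequality (6), applied to $\phi$, gives $\|x'-x\|_x\le9(\nu+1)/4$. Hence

$$r=\langle A^\top v,x'-x\rangle\le\frac{9\vartheta}4\|A^\top v\|_x^*,$$

which is (16) with $\sqrt m=4r/(9\vartheta)$. ∎

### B. Proof of Lemma 5

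All implied constants below depend only on $\zeta$. At any $w$, at most one term of the sum defining $f$ is not locally constant, and its Hessian is $O(\alpha)$. Thus $f$ is convex for small $\alpha$.

Near a point outside all cells, $G=\sigma$. At any other point, let $\mathcal C_{t,j}$ be the smallest cell that contains it. Use the affine coordinates

$$\tilde w=\frac{w-b_t}{\rho_j},\qquad\tilde s=\frac{s-1-2\langle b_t,w-b_t\rangle-\sigma_{t,j}}{\rho_j^2},$$

and put $\tilde\sigma=\tilde s-\|\tilde w\|^2=(\sigma-\sigma_{t,j})/\rho_j^2$. Near the point, the earlier terms of $G$ are constant and the later ones vanish. Therefore

$$\tilde G:=G/\rho_j^2=\tilde\sigma-\alpha\xi_{t,j}\,\zeta(\|\tilde w\|)\,\zeta(\tilde\sigma).\tag{18}$$

At the point itself, $\|\tilde w\|\le1$, $|\tilde\sigma|\le1$, and $\tilde G\le1$.

By (18), $\partial G/\partial s>0$ everywhere if $\alpha$ is small. If $s=f(w)$ and $\|w-b_t\|\le\rho_j$, then $|\sigma-\sigma_{t,j}|\le\alpha\rho_j^2/(1-\alpha^2)\le\rho_j^2/2$. On the graph of $f$, the second cutoff of each term thus equals $1$ whenever the first is nonzero, and so $G=0$ there. Consequently, $\{G>0\}=\{s>f(w)\}$, and $\phi$ tends to infinity at the boundary of $X$.

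It remains to check the differential inequalities for $F=-\log G$. They are invariant under affine changes of coordinates. Outside the cells, $F$ is the standard $1$-self-concordant barrier of a paraboloid. At a point of a cell with $G>0$, differentiate (18) along a unit vector $(d_w,d_s)$ in the new coordinates. With $\mu=d_s-2\langle\tilde w,d_w\rangle$,

$$\tilde G'=\mu+O(\alpha),\qquad\tilde G''=-2\|d_w\|^2+O(\alpha),\qquad\tilde G'''=O(\alpha).$$

We have $1=d_s^2+\|d_w\|^2\le2\mu^2+9\|d_w\|^2$, so $\mu^2/2+2\|d_w\|^2\ge2/9$. For small $\alpha$, it follows that

$$\tfrac12(\tilde G')^2-\tilde G''\ge\tfrac15,\qquad|\tilde G''|\le3,\qquad|\tilde G'''|\le1.$$

Using $0<\tilde G\le1$, we obtain

$$F''=\frac{(\tilde G')^2}{\tilde G^2}-\frac{\tilde G''}{\tilde G}\ge\frac{(F')^2}2+\frac1{5\tilde G},$$

$$|F'''|\le2|F'|^3+\frac{9|F'|}{\tilde G}+\frac1{\tilde G^{3/2}}\le C_2(F'')^{3/2},$$

for an absolute constant $C_2\ge2$. With $C_0=C_2^2/4$, the function $C_0F$ is a $2C_0$-self-concordant barrier for the epigraph of $f$. Adding $-\log(4-s)$ increases the parameter by at most one. ∎
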